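# Effect Modification When Each Treatment Comparison Has Its Own Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index models for treatment contrasts usually require one set of indices to serve every comparison. We study $K\ge3$ treatments when each pairwise contrast is only required to have at most $r$ indices of its own. Contrasts sum to zero around cycles, which makes this requirement much stronger than it appears. We describe all smooth systems of contrasts that satisfy it, through a decomposition with one component for each partition of the treatments. For $r\ge2$, the total number $d$ of indices is at most $(K-1)(r-1)+1$, and this bound is sharp. One generic contrast forces all comparisons to share their indices, so the efficiency bound of Liang and Yu then holds without assuming that they do. For contrasts of smoothness $s$, the minimax squared error is of exact order $n^{-2s/(2s+\ell)}$, where $\ell=r-\lceil(d-r)/(K-2)\rceil$. Thus estimation becomes faster as the total number of indices grows.

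## 1 Introduction

A study of several treatments raises one question of effect modification for each pair of them. The patient characteristics that favor surgery over a drug need not be those that favor one drug over another. It is therefore natural to summarize each comparison by its own few linear combinations of the covariates.

Index models for contrasts provide such summaries while leaving the main effect unspecified. Song et al. (2017) used a single index for two treatments. Huang and Yang (2020) estimated the central mean subspace of the conditional treatment effect. Liang and Yu (2018) allowed several indices and several treatments and derived the efficient score. In their model, as in that of Park et al. (2021), all treatments share the same indices.

Liang and Yu motivate this choice by an asymmetry. If the comparisons of A with B and of B with C have different single indices, then the comparison of A with C has two. They remove the asymmetry by giving all contrasts a common index matrix. There is a second way to remove it, which to our knowledge has not been examined: bound the number of indices of every comparison by $r$, and let the indices differ. What do such models look like, and what is lost by replacing them with a common index model?

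We make four contributions. First, we parametrize all smooth systems of contrasts with prescribed index spaces. Second, we find the range of the total number $d$ of indices. For $r\ge4$, the systems with the most indices turn out to be varying coefficient models in a single index. Third, we determine exactly which contrasts force common indices, and we give two situations in which the efficient score of Liang and Yu remains efficient. Fourth, we obtain the minimax rate for a contrast. Index model theory (Gaïffas and Lecué 2007; Baraud and Birgé 2014) gives the dimension $r$ in this rate when a comparison is modeled alone, and $d$ when a common model is used. The correct dimension is smaller than both whenever $d>r$.

Several tools come from elsewhere. Removing ridge functions by directional derivatives goes back at least to Diaconis and Shahshahani (1984). The fundamental principle of Ehrenpreis (1970) and Palamodov (1970) turns decompositions of modules into decompositions of solutions of differential equations. Our algebraic lemma is proved by an induction modeled on Lemma 3.2 of Conca and Herzog (2003), which concerns products of ideals. It is classical that the characteristic variety measures the size of a solution space (Kruglikov and Lychagin 2006), and Doumèche (2026) gives regression rates under a known differential constraint. Here the constraints are unknown, and the task is to find what the numbers of indices imply about them.

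## 2 A framework with comparison-specific indices

Let $X$ take values in an open convex set $\mathcal X\subset\mathbb R^p$. Let $T\in\{1,\dots,K\}$ be the treatment, with $K\ge3$, and let $Y$ be the outcome. Write
$$\pi_k(x)=P(T=k\mid X=x),\qquad \mu_k(x)=E(Y\mid T=k,X=x),\qquad \Delta_{jk}=\mu_j-\mu_k .$$
The contrasts $\Delta_{jk}$ are assumed continuous. Derivatives are taken in the sense of distributions, and "smooth" means $C^\infty$.

The *index space* of a continuous function $F$ is $\mathcal S(F)=\{v:\partial_vF=0\}^\perp$, and its dimension is the *number of indices* of $F$. Let $P_S$ denote orthogonal projection onto $S$. By convexity, $F$ is a function of $P_Sx$ exactly when $\mathcal S(F)\subset S$. Given subspaces $S_{jk}=S_{kj}$, our model is
$$\Delta_{jk}(x)=g_{jk}(P_{S_{jk}}x)\quad\text{for all } j\ne k. \tag{2.1}$$
The *total number of indices* is $d=\dim\sum_{j<k}\mathcal S(\Delta_{jk})$. It is the least number of columns of $B_0$ for which the common model of Liang and Yu,
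$$\boldsymbol\Delta(x)\equiv\Omega\,\boldsymbol\mu(x)=\boldsymbol g(B_0^\top x), \tag{2.2}$$
holds. Here $\boldsymbol\mu=(\mu_1,\dots,\mu_K)^\top$, and the rows of $\Omega$ form a basis of the contrast vectors.

The number $d$ can be much larger than that of any single comparison. For example, let $u$ consist of $\ell$ linear forms in $x$, let each $z_k$ consist of $r-\ell$ further forms, and take
$$\mu_k(x)=\eta(x)+h_k(u)+\psi(u)^\top z_k , \tag{2.3}$$
where $\eta$ is an arbitrary main effect. Each contrast depends only on $u$ and $z_j-z_k$, so it has at most $r$ indices. Yet $d$ can be as large as $\ell+(K-1)(r-\ell)$.

Throughout, $\Pi$ denotes a partition of the treatments into $|\Pi|\ge2$ blocks. It *separates* $j$ and $k$ if they lie in different blocks. Define
$$L_\Pi=\bigcap_{\Pi\text{ separates }j,k}S_{jk},\qquad \ell_{jk}=\max\{\dim L_\Pi:\ \Pi\text{ separates }j,k\}.$$
Merging blocks enlarges $L_\Pi$, so the maximum is attained at a partition with two blocks.

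## 3 Structure of the model and semiparametric efficient scores

### 3.1 A decomposition over partitions

Let $\mathcal W_\Pi$ be the space of vectors $\boldsymbol q=(q_1,\dots,q_K)^\top$ such that:

- each $q_k$ is a polynomial in $P_{L_\Pi^\perp}x$ of degree at most $|\Pi|-2$, and $q_K=0$;
- $q_j=q_k$ when $j$ and $k$ are in the same block;
- $\mathcal S(q_j-q_k)\subset S_{jk}$ for all $j\neq k$.

This space is finite dimensional and is computed from the $S_{jk}$ by linear algebra. Fix a basis $(\boldsymbol q_{\Pi,i})_i$ of it.

**Theorem 3.1.** *Smooth contrasts satisfy (2.1) if and only if*
$$\boldsymbol\mu(x)=\mu_K(x)\boldsymbol 1+\sum_\Pi\sum_i \boldsymbol q_{\Pi,i}(x)\,g_{\Pi,i}(P_{L_\Pi}x) \tag{3.1}$$
*for some smooth real functions $g_{\Pi,i}$ on $P_{L_\Pi}\mathcal X$.*

All proofs are in the Supplemental Materials. The links $g_{jk}$ in (2.1) constrain one another, whereas the functions in (3.1) are free. Only partitions that separate $j$ and $k$ contribute to $\Delta_{jk}$. That contrast is therefore built from functions of at most $\ell_{jk}$ variables.

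The largest degree, $K-2$, cannot be lowered. Take pairwise nonparallel $\beta_1,\dots,\beta_K\in\mathbb R^2$. Binary forms of degree $K-2$ span a space of dimension $K-1$, so there is a nontrivial relation $\sum_ka_k(\beta_k^\top x)^{K-2}=0$. Use its terms as the contrasts $\Delta_{12},\Delta_{23},\dots,\Delta_{K1}$, with spaces $\mathbb R\beta_k$, and leave the other pairs unrestricted. Then every $L_\Pi$ is zero.

For three treatments, the two-block partitions contribute arbitrary functions and the three-block partition contributes linear terms.

**Corollary 3.1.** *Let $K=3$. Put $L_k=\bigcap_{j\ne k}S_{jk}$ and $U=S_{12}\cap S_{13}\cap S_{23}$. Smooth contrasts satisfy (2.1) if and only if*
$$\mu_k(x)=\eta(x)+h_k(P_{L_k}x)+\psi(P_Ux)^\top Z_kx,$$
*where $h_k$ and $\psi$ are smooth and the rows of the matrix $Z_j-Z_k$ lie in $S_{jk}$.*

The decomposition also identifies the valid moment conditions.

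**Corollary 3.2.** *Fix the law of $(X,T)$, with all $\pi_k>0$. Let $\boldsymbol\alpha:\mathcal X\to\mathbb R^K$ be bounded and compactly supported, with $\sum_k\alpha_k=0$. Then $E\{\alpha_T(X)Y/\pi_T(X)\}=0$ for all smooth contrasts satisfying (2.1) if and only if*
$$E\{\boldsymbol\alpha(X)^\top\boldsymbol q_{\Pi,i}(X)\mid P_{L_\Pi}X\}=0\quad\text{for all }\Pi\text{ and }i.$$

When all $S_{jk}$ equal the column space of $B_0$, this reduces to the centering $E(\boldsymbol\alpha\mid B_0^\top X)=0$ in Theorem 3.1 of Liang and Yu.

### 3.2 The total number of indices

For $d\ge r$, define
$$\ell(K,r,d)=r-\left\lceil\frac{d-r}{K-2}\right\rceil . \tag{3.2}$$

**Theorem 3.2.** *Suppose that every pairwise contrast has at most $r$ indices, and take $S_{jk}=\mathcal S(\Delta_{jk})$.*

*(a) If $d\ge r$, then $\dim L_\Pi\le\ell(K,r,d)$ for every $\Pi$.*

*(b) If $r=1$, then either $d\le1$ or all contrasts are affine. If $r\ge2$, then*
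$$d\le(K-1)(r-1)+1,$$
*and every $d\le p$ between $r$ and this bound occurs.*

*(c) Suppose that $r\ge4$, the contrasts are smooth, and $d=(K-1)(r-1)+1$. Then there are a vector $\beta$, matrices $Z_k$, and a function $\psi$ with values in $\mathbb R^{r-1}$ such that*
$$\mu_k(x)=\eta(x)+h_k(\beta^\top x)+\psi(\beta^\top x)^\top Z_kx .$$

At $d=r$ the model is thus the common index model. At the other extreme it is a single index varying coefficient model of the type studied by Fan, Yao and Cai (2003). Part (c) fails for $r=3$, as the system $\mu_k=x_k^3+x_{K+k}$ shows.

### 3.3 Rigidity and efficient scores

Call $F$ *$r$-rigid* if it has exactly $r$ indices and $\partial_v\partial_wF$ is not identically zero for any nonzero $v,w\in\mathcal S(F)$. For $r=1$ this says that the link is not affine.

**Theorem 3.3.**

*(a) If all pairwise contrasts have at most $r$ indices and one of them is $r$-rigid, then $d=r$.*

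*(b) If $p>r$ and a smooth $F$ with $r$ indices is not $r$-rigid, then $F=\Delta_{12}$ in some system with at most $r$ indices per comparison and $d=r+1$.*

*(c) For $r\le p$, the $r$-rigid functions are open and dense, in $L^1_{\rm loc}$, among continuous functions with at most $r$ indices.*

We now turn to efficiency. Let $\boldsymbol w_T=\Omega_{\cdot T}/\pi_T(X)$ and
$$V(X)^{-1}=\sum_k\Omega_{\cdot k}\Omega_{\cdot k}^\top\,\frac{\operatorname{Var}(Y\mid T=k,X)}{\pi_k(X)} .$$
For a $p\times d$ matrix $\Gamma$, put $\dot{\boldsymbol g}_\Gamma=\nabla\boldsymbol g(B_0^\top X)\,\Gamma^\top X$, where $\nabla \boldsymbol g$ is the Jacobian. By Corollary 3.1 of Liang and Yu, the efficient score for $B_0$ in (2.2), in the direction $\Gamma$, is
$$\{Y-\mu_T(X)\}\,\boldsymbol w_T^\top V\left[\dot{\boldsymbol g}_\Gamma-E(V\mid B_0^\top X)^{-1}E(V\dot{\boldsymbol g}_\Gamma\mid B_0^\top X)\right]. \tag{3.3}$$

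Consider laws under which $|Y|\le M$ and $(X,T)$ has a positive density on $\mathcal X\times\{1,\dots,K\}$. Let $\mathcal Q_r$ consist of those whose pairwise contrasts have at most $r$ indices.

**Theorem 3.4.** *Let $P\in\mathcal Q_r$ be a law at which (3.3) is the efficient score in (2.2).*

*(a) Suppose that a contrast of $P$ is $r$-rigid. Then $\mathcal Q_r$ coincides with the common $r$-index model on a total variation neighborhood of $P$. Hence (3.3) is also the efficient score in $\mathcal Q_r$ for the index space of that contrast.*

*(b) Suppose that $\mathcal X$ is bounded, the $\pi_k$ are bounded away from zero, $V$ is constant, and $E(X\mid B_0^\top X)$ is affine. Suppose also that $\boldsymbol g$ has a $C^1$ extension to $\mathbb R^d$ whose pairwise contrasts have at most $r$ indices. Then the efficiency bound for $B_0$ among the laws in $\mathcal Q_r$ with $d$ indices in total equals the bound in (2.2).*

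Part (a) says that, at a generic law with common indices, assuming them common adds no information. Part (b) says that, when they differ, the common model can still be fully efficient for their span. For the contrasts themselves the conclusion is different, as we show next.

## 4 Estimation and algorithm

From now on $\mathcal X=(0,1)^p$, and we observe $n$ independent copies of $(X,T,Y)$. Fix $s>0$ and $M\ge K$. Let $\|\cdot\|_{C^s}$ be the usual Hölder norm, and put $m=2^{K-2}$.

For $1\le\ell\le p$, consider functions $F$ on $(-2,2)^p$ with $\|F\|_{C^s}\le M$ for which there are $\ell$-dimensional subspaces $L_1,\dots,L_m$ such that
$$\partial_{v_1}\cdots\partial_{v_m}F=0\quad\text{whenever } v_i\perp L_i\text{ for all }i. \tag{4.1}$$
Let $\mathcal F_\ell$ be the set of their restrictions to $[-1,1]^p$. The estimator $\hat\Delta_{jk}$ is computed as follows.

1. Form the pseudo-outcomes
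$$\tilde Y=\left\{\frac{1(T=j)}{\pi_j(X)}-\frac{1(T=k)}{\pi_k(X)}\right\}Y,$$
which satisfy $E(\tilde Y\mid X)=\Delta_{jk}(X)$.

2. Divide $(0,1)$ into the intervals between $2^{-i-1}$ and $2^{-i}$, $i\ge1$, and their reflections about $1/2$. Their products divide $\mathcal X$ into boxes $D$. Let $\tau_D$ be the coordinatewise increasing affine map from $[-1,1]^p$ onto $\bar D$. It maps $(-2,2)^p$ into $\mathcal X$.

3. For $1\le\ell\le p$ and $0\le i\le\log_2n$, take a smallest $2^{-i}$-net $\mathcal N_{\ell,i}\subset\mathcal F_\ell$ in the supremum norm. Give each of its members the penalty $\operatorname{pen}(F)=\log(2^{i+1}p\,|\mathcal N_{\ell,i}|)$.

4. On each box of volume $|D|\ge1/n$, set $\hat\Delta_{jk}=\hat F\circ\tau_D^{-1}$, where $\hat F$ minimizes
$$\sum_{a:\,X_a\in D}\{\tilde Y_a-F(\tau_D^{-1}X_a)\}^2+\lambda\operatorname{pen}(F)$$
over all the nets. Here $\lambda$ is a large constant depending only on $M$. On the other boxes set $\hat\Delta_{jk}=0$.

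The procedure requires no knowledge of $r$, $d$, or the index spaces.

## 5 Theoretical results

We answer two questions.

1. How well can $\Delta_{jk}$ be estimated under a given family of index spaces?
2. How well can it be estimated if only the numbers $r$ and $d$ are given?

We use the following conditions, which impose no smoothness on the main effect.

**(C.1)** The density of $X$ is at most $M$.

**(C.2)** $|Y|\le M$, and the propensity scores are known and at least $1/M$.

**(C.3)** $\|\Delta_{jk}\|_{C^s}\le M$ for all $j,k$.

The risk of an estimator is $E\int(\hat\Delta_{jk}-\Delta_{jk})^2\,dP_X$. All constants depend only on $K,p,s,M$.

**Theorem 5.1.** *Assume (C.1)–(C.3) and (2.1), and let $\max(1,\ell_{jk})\le\ell\le p$. The estimator of Section 4 has risk at most $Cn^{-2s/(2s+\ell)}$. If $\ell=\ell_{jk}\ge1$, every estimator has maximal risk at least $cn^{-2s/(2s+\ell)}$ over these laws, even if it knows the spaces.*

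The upper bound is uniform over the spaces, so no lower bound on the angles between them is needed. For three treatments with $S_{jk}=\mathcal S(\Delta_{jk})$ of dimension $d_{jk}$, any two of the spaces span all $d$ indices. Therefore
$$\ell_{12}=d_{12}+\max(d_{13},d_{23})-d .$$
In the example of Liang and Yu, this gives the one-dimensional rate for the double index contrast.

**Theorem 5.2.** *Let $r\le d\le\min\{p,(K-1)(r-1)+1\}$. Consider all laws satisfying (C.1)–(C.3) with at most $r$ indices per comparison and exactly $d$ in total. For every pair $j\ne k$, the minimax risk is of exact order*
$$n^{-2s/(2s+\ell)},\qquad \ell=r-\left\lceil\frac{d-r}{K-2}\right\rceil ,$$
*and the estimator of Section 4 attains it. The order is unchanged if every linear combination of the contrasts is required to have at most $r$ indices.*

The table gives the exponent of $1/n$ in the minimax risk for $K=3$, $r=4$ and $s=2$.

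| Assumption | $d=4$ | $d=5$ | $d=6$ | $d=7$ |
|---|---|---|---|---|
| Common model with $d$ indices | 1/2 | 4/9 | 2/5 | 4/11 |
| One comparison with $r$ indices | 1/2 | 1/2 | 1/2 | 1/2 |
| $r$ per comparison and $d$ in total | 1/2 | 4/7 | 2/3 | 4/5 |

The first and last rows move in opposite directions. A large $d$ means that the spaces overlap little, and by Theorem 3.1 only their overlaps can carry nonparametric functions.

## 6 Discussion

The identity $\Delta_{jk}+\Delta_{kl}=\Delta_{jl}$ leaves two possibilities when every comparison has few indices. Either the indices are shared, or every contrast decomposes into pieces of lower dimension. A common index matrix is harmless in the first case. In the second it can be efficient for the span of the indices, but it discards structure that improves the rate for the contrasts. The estimator of $\Delta_{jk}$ uses outcomes from arms $j$ and $k$ only. The other treatments help by restricting the shape of that contrast.

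Our estimator is a theoretical benchmark. It searches over large nets and takes $s$ as known, and we have not studied it numerically. A practical method could alternate between updating the spaces and fitting the free functions in (3.1). The rate results also rely on a rectangular covariate domain and known propensity scores. Finally, we have not derived the efficient score at laws outside the two cases of Theorem 3.4.

## Supplemental Materials

### S.1 An algebraic lemma

Let $R$ be a real polynomial ring in $p\ge0$ variables, and let $\mathfrak m$ be the ideal generated by the variables. Let $\mathcal V$ be a real vector space of dimension $a\ge1$, spanned by finitely many nonzero vectors $c_e$. For each $e$, let $I_e$ be an ideal generated by linear forms, possibly zero.

A *flat* is a proper subspace $H\subset\mathcal V$ spanned by some of the $c_e$, possibly none. Define
$$N=\sum_eI_e\otimes c_e,\qquad I_H=\sum_{c_e\notin H}I_e,\qquad N_H=N+R\otimes H+I_H^{\,a-\dim H}\otimes\mathcal V .$$

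**Lemma S.1.** $N=\bigcap_HN_H$.

*Proof.* The inclusion $\subset$ is clear. For the reverse inclusion we use induction on $p+a$. If $a=1$ or $p=0$, then $N_0=N$ for the zero flat.

Suppose that $I_0=\sum_eI_e$ differs from $\mathfrak m$. After a linear change of variables, all generators omit some variable. The statement then follows from the case $p-1$, applied to the coefficient of each power of that variable. We may therefore assume $p\ge1$, $a\ge2$ and $I_0=\mathfrak m$.

All the modules are graded, so take a homogeneous $f\in\bigcap_HN_H$. If $\deg f<a$, then $f\in N_0=N+\mathfrak m^a\otimes\mathcal V$ gives $f\in N$.

Suppose that $\deg f\ge a$. Choose a nonzero linear form $y$ outside every $I_H$ that differs from $\mathfrak m$. The induction hypothesis over $R/(y)$ gives $f=h+yf_1$, where $h\in N$ and $f_1$ is zero or homogeneous of degree at least $a-1$. Hence $yf_1\in N_H$ for every $H$.

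We claim that $f_1\in N_H$ for every $H\ne0$. If $I_H=\mathfrak m$, this holds because $a-1\ge a-\dim H$. Otherwise, $(R\otimes\mathcal V)/N_H$ is a quotient of $R\otimes(\mathcal V/H)$ by relations that involve only the linear forms in $I_H$. The form $y$ can be taken as one of the remaining variables. Multiplication by $y$ is therefore injective on this quotient, and the claim follows.

Fix $e$ and apply the induction hypothesis to $\mathcal V/\mathbb Rc_e$, discarding the vectors that become zero. Its flats correspond to the flats containing $c_e$, with the same ideals and codimensions. Thus
$$f_1\in\bigcap_{H\ni c_e}N_H=N+R\otimes c_e ,$$
and so $I_ef_1\subset N$. This holds for every $e$, and $y\in\sum_eI_e$. Hence $yf_1\in N$ and $f\in N$. ∎

### S.2 Proof of Theorem 3.1 and its corollaries

Consider one term of (3.1). It contributes nothing to $\Delta_{jk}$ unless $\Pi$ separates $j$ and $k$. In that case $L_\Pi\subset S_{jk}$, and its contribution is a function of $P_{S_{jk}}x$. This proves sufficiency.

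For necessity, let $R$ be the ring of differential operators with constant coefficients. We use the fundamental principle in the following form (Ehrenpreis 1970; Palamodov 1970; Oberst 1990).

> If $\mathcal X$ is open and convex, then $C^\infty(\mathcal X)$ is an injective $R$-module. That is, every $R$-linear map from a submodule into $C^\infty(\mathcal X)$ extends to the whole module.

The real version follows from the complex one by taking real parts.

Let $\mathcal V=\{c\in\mathbb R^K:\sum_kc_k=0\}$ and $c_{jk}=e_j-e_k$. Let $I_{jk}$ be generated by the $\partial_v$ with $v\perp S_{jk}$. Flats $H$ correspond to partitions $\Pi$, with $c_{jk}\in H$ exactly when $j$ and $k$ share a block. The codimension of $H$ is $|\Pi|-1$, and $I_H$ is generated by the $\partial_v$ with $v\perp L_\Pi$.

By (2.1), the $R$-linear map $\phi(A\otimes c)=A(c^\top\boldsymbol\mu)$ vanishes on $N$. By Lemma S.1, $(R\otimes\mathcal V)/N$ embeds in $\bigoplus_H(R\otimes\mathcal V)/N_H$. Extending $\phi$ to this sum gives $\phi=\sum_H\phi_H$, where $\phi_H$ vanishes on $N_H$.

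Put $\mu_k^\Pi=\phi_H(1\otimes(e_k-e_K))$, so that $\boldsymbol\mu-\mu_K\boldsymbol1=\sum_\Pi\boldsymbol\mu^\Pi$. The three summands of $N_H$ show, respectively, that:

- $\boldsymbol\mu^\Pi$ satisfies (2.1);
- its coordinates agree within blocks;
- its derivatives of order $|\Pi|-1$ along $L_\Pi^\perp$ vanish.

Each fiber $\{x\in\mathcal X:P_{L_\Pi}x=u\}$ is convex, so $\boldsymbol\mu^\Pi$ is a polynomial of degree at most $|\Pi|-2$ on it. For separated pairs, $S_{jk}^\perp\subset L_\Pi^\perp$, so the constraints (2.1) act within the fiber. The polynomial therefore belongs to $\mathcal W_\Pi$.

Let $g_{\Pi,i}(u)$ be its coordinates in the chosen basis. Locally in $u$, they are fixed linear combinations of values of $\boldsymbol\mu^\Pi(u+z)$ at finitely many points $z\in L_\Pi^\perp$. Hence they are smooth, and (3.1) follows.

For Corollary 3.1, the partition that isolates $k$ gives $h_k$, up to a common term absorbed in $\eta$. The three-block partition gives affine polynomials with coefficients depending on $P_Ux$. Their constant parts are absorbed in the $h_k$, because $U\subset L_k$.

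Corollary 3.2 follows from $E\{\alpha_T(X)Y/\pi_T(X)\}=E\{\boldsymbol\alpha(X)^\top\boldsymbol\mu(X)\}$ by varying each $g_{\Pi,i}$ separately. ∎

### S.3 Proof of Theorem 3.2

**(a)** The pairs separated by $\Pi$ form a connected graph on all $K$ treatments. The contrasts along a spanning tree of this graph generate all contrasts. The total index space is thus a sum of $K-1$ spaces of dimension at most $r$, each containing $L_\Pi$. Hence
$$d\le\dim L_\Pi+(K-1)(r-\dim L_\Pi),$$
which rearranges to (a).

**(b)** If all contrasts are affine, then $d\le K-1$. Otherwise, relabel so that $\Delta_{12}$ is not affine, and fix $k\ge3$.

Suppose that $S_{12}$ meets both $S_{1k}$ and $S_{2k}$ trivially. Modulo $S_{12}^\perp$, any vectors $v,w$ then equal some $v'\perp S_{1k}$ and $w'\perp S_{2k}$. Therefore
$$\partial_v\partial_w\Delta_{12}=\partial_{v'}\partial_{w'}(\Delta_{1k}-\Delta_{2k})=0,$$
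a contradiction. So the space $S_{12}+S_{1k}=S_{12}+S_{2k}$ exceeds $S_{12}$ by at most $r-1$ dimensions. Summing over $k$ gives
$$d\le\dim S_{12}+(K-2)(r-1)\le(K-1)(r-1)+1. \tag{S.1}$$

For attainment, let $\ell=\ell(K,r,d)$, which is at least one in the stated range. Let $u$ be the first $\ell$ coordinates of $x$. Divide the next $d-\ell$ coordinates into possibly empty groups $z_2,\dots,z_K$ of size at most $r-\ell$, which is possible by (3.2). For $\kappa>0$, put
$$\mu_1=h(u),\qquad \mu_k=\kappa\Big(|u|^2+\sum_{i\ge1}u_1^{\,i+1}z_{k,i}\Big)\quad(k\ge2), \tag{S.2}$$
where $h(u)$ is continuous and vanishes on some nonempty open subset of $\mathcal X$. Padding the groups with zeros shows that every linear combination of contrasts has at most $r$ indices.

Suppose that $\partial_v$ annihilates all the contrasts. On that open set, $\partial_v\mu_k=0$ is a polynomial identity for each $k\ge2$. Its terms of degree one force the $u$-coordinates of $v$ to vanish. The remaining terms then force its $z$-coordinates to vanish. The total number of indices is therefore exactly $d$.

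**(c)** Since $d>K-1$, some contrast is not affine, and equality holds throughout (S.1). Thus $\dim S_{12}=r$, and each triple $\{1,2,k\}$ has $2r-1$ indices in total. Any two of the three spaces of this triple then intersect in dimension at most one.

Apply Corollary 3.1 to the triple. If $U=0$, then $\Delta_{12}$ is a sum of two single index functions and a linear function. It would have at most three indices, contrary to $r\ge4$. Hence $U$ and all three pairwise intersections equal one line $\mathbb R\beta_k$. The contrasts of the triple are then affine along $\beta_k^\perp$.

This line does not depend on $k$. Indeed, suppose that $\Delta_{12}$ is affine along $\beta^\perp$ and along $\beta'^\perp$, with $\beta,\beta'$ nonparallel. Use coordinates that begin with $u=\beta^\top x$ and $u'=\beta'^\top x$. All second derivatives other than $\partial_u\partial_{u'}\Delta_{12}$ vanish, so that derivative is constant. Then $\Delta_{12}$ is a multiple of $uu'$ plus an affine function, and again has at most three indices.

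Write $\mathbb R\beta$ for the common line. The functions $\partial_v\Delta_{12}$, for $v\perp\beta$, depend only on $\beta^\top x$ and span a space $G$ of dimension $r-1$. For $k\ge3$, we have $\partial_v\Delta_{1k}=0$ when $v\perp S_{1k}$, and $\partial_v\Delta_{1k}=\partial_v\Delta_{12}$ when $v\perp S_{2k}$. Since $S_{1k}^\perp+S_{2k}^\perp=\beta^\perp$, it follows that $\partial_v\Delta_{1k}\in G$ for all $v\perp\beta$. Taking the coordinates of $\psi$ to be a basis of $G$ gives the stated form. ∎

### S.4 Proof of Theorem 3.3

**(a)** Let $\Delta_{12}$ be $r$-rigid with index space $S$, and fix $k\ge3$. Suppose that neither $\mathcal S(\Delta_{1k})$ nor $\mathcal S(\Delta_{2k})$ contains $S$. Choose $v'\perp\mathcal S(\Delta_{1k})$ and $w'\perp\mathcal S(\Delta_{2k})$ with nonzero projections $v,w$ on $S$. Then $\partial_v\partial_w\Delta_{12}=\partial_{v'}\partial_{w'}\Delta_{12}=0$, contrary to rigidity.

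So one of the two spaces contains $S$, and it equals $S$ by dimension. Both contrasts are then functions of $P_Sx$.

**(b)** Let $S=\mathcal S(F)$, and suppose that $\partial_v\partial_wF=0$ for nonzero $v,w\in S$. Let $t=\gamma^\top x$ with $0\ne\gamma\perp S$.

If $v$ and $w$ are nonparallel, then $(\partial_v\partial_w)=(\partial_v)\cap(\partial_w)$. The fundamental principle on $P_S\mathcal X$ gives $F=F_1+F_2$, where both terms are functions of $P_Sx$ and $\partial_vF_1=\partial_wF_2=0$. Set $\Delta_{13}=F_1+t$ and $\Delta_{32}=F_2-t$.

If they are parallel, then $F=h+\psi\,v^\top x$, where $h$ and $\psi\not\equiv0$ depend only on the projection of $x$ on $S\cap v^\perp$. Set $\Delta_{13}=h+\psi t$ and $\Delta_{32}=\psi\,(v^\top x-t)$.

In both cases each contrast has at most $r$ indices, and the total space is $S+\mathbb R\gamma$. Any further treatments can be copies of the third.

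**(c)** A function with at most $r$ indices fails to be $r$-rigid exactly when there are an $r$-dimensional $S\supset\mathcal S(F)$ and unit vectors $v,w\in S$ with $\partial_v\partial_wF=0$. The set of such triples $(S,v,w)$ is compact, and the equations pass to distributional limits. This proves openness.

For density, let $\mathcal S(F)\subset S$ with $\dim S=r$, and put $u=P_Sx$. For a symmetric operator $Q$ on $S$,
$$\operatorname{tr}(Q\nabla^2|u|^4)=4|u|^2\operatorname{tr}Q+8u^\top Qu .$$
This vanishes identically only if $2Q=-(\operatorname{tr}Q)I$, that is, only if $Q=0$. Hence $Q\mapsto\operatorname{tr}\{Q\nabla^2(F+\varepsilon|u|^4)\}$ is injective for all but finitely many $\varepsilon$, because some maximal minor is a nonzero polynomial in $\varepsilon$. Taking $Q=vw^\top+wv^\top$ shows that $F+\varepsilon|u|^4$ is $r$-rigid for these $\varepsilon$. ∎

### S.5 Proof of Theorem 3.4

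**(a)** Let laws in $\mathcal Q_r$ converge to $P$ in total variation, and write $f$ for the covariate density. Then $f\pi_k$ and $f\pi_k\mu_k$ converge in $L^1$. The limit of $f\pi_k$ is positive and the means are bounded, so each $\mu_k$ converges in $L^1_{\rm loc}$.

By Theorem 3.3(c) and (a), these laws eventually have $d=r$. Conversely, the common $r$-index model is contained in $\mathcal Q_r$. The two models thus agree near $P$ and have the same tangent space.

**(b)** Let $\rho(x)$ be the affine function $x-E(X\mid B_0^\top X=B_0^\top x)$. Put
$$\boldsymbol\Delta_t(x)=\boldsymbol g\{B_0^\top x+t\,\Gamma^\top\rho(x)\}.$$
The argument of $\boldsymbol g$ is affine in $x$, so each pairwise contrast still has at most $r$ indices. The total number is at most $d$. It equals $d$ for small $t$, by continuity of the gradients.

For small $t$, define a probability law by
$$\frac{dP_t}{dP}=1+\{Y-\mu_T(X)\}\,\boldsymbol w_T^\top V\{\boldsymbol\Delta_t(X)-\boldsymbol\Delta(X)\}.$$
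The law of $(X,T)$ is unchanged. By the definition of $V$, the new contrast vector is $\boldsymbol\Delta+V^{-1}V(\boldsymbol\Delta_t-\boldsymbol\Delta)=\boldsymbol\Delta_t$. So this path lies in the smaller model.

Its score at zero is
$$\{Y-\mu_T(X)\}\,\boldsymbol w_T^\top V\,\nabla\boldsymbol g(B_0^\top X)\,\Gamma^\top\rho(X),$$
which equals (3.3) because $V$ is constant. The efficient influence function in (2.2) therefore lies in the tangent space of the smaller model. It is consequently efficient there too. ∎

### S.6 Two lemmas for the upper bound

**Lemma S.2.** *Let $\Pi_1,\dots,\Pi_m$ be the two-block partitions that separate $j$ and $k$. Under (2.1), $\Delta_{jk}$ satisfies (4.1) with $L_i=L_{\Pi_i}$.*

*Proof.* The space $L_{\Pi_i}^\perp$ is the sum of the $S_e^\perp$ over the pairs $e$ separated by $\Pi_i$. By multilinearity, we may assume $v_i\perp S_{e_i}$ for one such pair $e_i$.

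The edges $e_1,\dots,e_m$ contain a path from $j$ to $k$. Otherwise, the connected component of $j$ and its complement would form some $\Pi_i$ that does not separate $e_i$. Now $\Delta_{jk}$ is the sum of the contrasts along this path, and each of them is annihilated by one of the commuting factors $\partial_{v_i}$. ∎

**Lemma S.3.** *For $1\le\ell\le p$ and $0<\delta\le1$, the class $\mathcal F_\ell$ has a $\delta$-net in the supremum norm of log cardinality at most $C\delta^{-\ell/s}$.*

*Proof.* We use the bound of Kolmogorov and Tikhomirov (1959): a $C^s$ ball of radius $b$ on a fixed $\ell$-dimensional cube has $\delta'$-entropy at most $C(b/\delta')^{\ell/s}$. This covers $\ell=p$, so assume $\ell<p$.

Let $\bar F=\chi F$, where $\chi$ is a fixed smooth cutoff supported in $(-2,2)^p$ and equal to one on $[-3/2,3/2]^p$. Let $A_i$ be convolution along $L_i^\perp$ with a fixed smooth radial probability density supported in the ball of radius $1/(4m)$.

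Mollifying and integrating (4.1) shows that the mixed difference of $F$ with increments $y_i\perp L_i$, $|y_i|\le1/(4m)$, vanishes on $[-1,1]^p$. Averaging over the increments gives $\prod_i(I-A_i)\bar F=0$ there. By telescoping,
$$F=\sum_{i=1}^mA_iG_i\ \text{ on }[-1,1]^p,\qquad G_i=\prod_{i'<i}(I-A_{i'})\bar F .$$
Both $G_i$ and $A_iG_i$ have $C^s$ norm at most $C$ and support in the ball of radius $\varrho=2\sqrt p+1$.

Use orthonormal coordinates $(u,z)\in L_i\times L_i^\perp$, and expand in a Fourier series on $z\in[-\varrho,\varrho]^{p-\ell}$:
$$A_iG_i=\sum_{\nu\in\mathbb Z^{p-\ell}}G_{i,\nu}(u)\exp(\sqrt{-1}\,\pi\nu^\top z/\varrho).$$
Convolution multiplies each coefficient by the Fourier transform of the smooth density. Hence $\|G_{i,\nu}\|_{C^s}\le C_J(1+|\nu|)^{-J}$ for every $J$.

Approximate $G_{i,\nu}$ to accuracy $\delta(1+|\nu|)^{-p-1}$, using zero when that suffices. The total error is at most $C\delta$. For large $J$, the total entropy is at most
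$$C\delta^{-\ell/s}\sum_\nu(1+|\nu|)^{(p+1-J)\ell/s}\le C\delta^{-\ell/s}.$$

It remains to discretize the coordinate system. Each $A_iG_i$ is Hölder of order $\min(s,1)$, so a net of the orthogonal group with mesh $\delta^{1/\min(s,1)}$ adds error $C\delta$. Its log cardinality is at most $C\{1+\log(1/\delta)\}\le C\delta^{-\ell/s}$. Sum over $i$, rescale $\delta$, and move the centers into $\mathcal F_\ell$. ∎

### S.7 Proof of Theorems 5.1 and 5.2

**Upper bounds.** We use the following inequality of Barron (1991). Suppose that the response and all candidate functions are bounded by a known constant, and that $\sum_Fe^{-\operatorname{pen}(F)}\le1$. For $\lambda$ large enough, depending only on that constant, the penalized least squares estimator of the regression function $F_0$ satisfies
$$E\|\hat F-F_0\|^2_{L^2(P_X)}\le C\inf_F\left\{\|F-F_0\|_{L^2(P_X)}^2+\operatorname{pen}(F)/n\right\}.$$

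The map $\tau_D$ is a diagonal contraction. It does not increase the Hölder norm, and it transforms (4.1) into equations of the same form. By Lemma S.2, after enlarging the subspaces to dimension $\ell$, we have $\Delta_{jk}\circ\tau_D\in\mathcal F_\ell$.

For $|D|\ge1/n$, apply Barron's inequality to the response $\tilde Y1_D(X)$ and the candidates $(F\circ\tau_D^{-1})1_D$. Take $\delta=2^{-i}$ within a factor two of $(n|D|)^{-s/(2s+\ell)}$. By (C.1) and Lemma S.3,
$$E\int_D(\hat\Delta_{jk}-\Delta_{jk})^2dP_X\le C\left(|D|\delta^2+\frac{\delta^{-\ell/s}}n\right)\le C\,n^{-2s/(2s+\ell)}|D|^{\ell/(2s+\ell)} .$$
For $|D|<1/n$ the error is at most $C|D|$, which obeys the same bound. The sum $\sum_D|D|^{\ell/(2s+\ell)}$ is a product of convergent geometric series. This proves the upper bound in Theorem 5.1.

The constant does not depend on the spaces. Theorem 3.2(a) therefore gives the upper bound in Theorem 5.2.

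**Lower bounds.** Take $X$ uniform, $\pi_k=1/K$, and $Y\in\{-1,1\}$. Let $L$ be an $\ell$-dimensional subspace and $b=n^{-1/(2s+\ell)}$. Place of order $b^{-\ell}$ disjoint balls of radius $b$ in $L$, within distance $1/8$ of the projection of the center of the cube. Call their centers $u_\nu$.

For a fixed nonzero smooth bump $\varphi$ supported in the unit ball, and for signs $\omega_\nu$, put
$$h_\omega(u)=\kappa b^s\sum_\nu\omega_\nu\,\varphi\{(u-u_\nu)/b\}.$$

For Theorem 5.1, choose a two-block partition $\Pi$ that attains $\ell_{jk}$, and let $L=L_\Pi$. Set $\mu_i=h_\omega(P_Lx)$ on the block containing $j$, and $\mu_i=0$ on the other block. Then (2.1) holds.

For Theorem 5.2, relabel so that $j=1$, and use (S.2) with $h=h_\omega$. For every $\omega$, this system has exactly $d$ indices in total and at most $r$ in any linear combination of contrasts.

In both cases, a small $\kappa$ ensures (C.3) and $|\mu_i|\le1/2$. The density of $P_LX$ is bounded above and below on the balls. Changing one sign therefore changes $\Delta_{jk}$ by a squared $L^2$ distance of order $\kappa^2b^{2s+\ell}$, and different signs act on disjoint sets. The Kullback–Leibler divergence between the corresponding samples is at most $Cn\kappa^2b^{2s+\ell}=C\kappa^2$.

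Assouad's lemma (Tsybakov 2009, Theorem 2.12) now bounds the maximal risk below by a constant multiple of
$$b^{-\ell}\,b^{2s+\ell}=n^{-2s/(2s+\ell)}.$$
This argument applies once $b$ is small enough to place the balls. Smaller $n$ are covered by decreasing the constant, since the minimax risk is nonincreasing in $n$. ∎

## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50. arXiv:1102.2818.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.

Conca, A. and Herzog, J. (2003). Castelnuovo–Mumford regularity of products of ideals. *Collect. Math.* 54. arXiv:math/0210065.

Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* 5.

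Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

Ehrenpreis, L. (1970). *Fourier Analysis in Several Complex Variables*. Wiley.

Fan, J., Yao, Q. and Cai, Z. (2003). Adaptive varying-coefficient linear models. *J. R. Stat. Soc. B* 65.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electron. J. Stat.* 1.

Huang, M.-Y. and Yang, S. (2020). Robust inference of conditional average treatment effects using dimension reduction. arXiv:2008.13137.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Kruglikov, B. and Lychagin, V. (2006). Dimension of the solutions space of PDEs. arXiv:math/0610789.

Liang, M. and Yu, M. (2018). A semiparametric approach to model effect modification. arXiv:1804.05373.

Oberst, U. (1990). Multidimensional constant linear systems. *Acta Appl. Math.* 20.

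Palamodov, V. P. (1970). *Linear Differential Operators with Constant Coefficients*. Springer.

Park, H., Petkova, E., Tarpey, T. and Ogden, R. T. (2021). A constrained single-index regression for estimating interactions between a treatment and covariates. *Biometrics* 77.

Song, R., Luo, S., Zeng, D., Zhang, H. H., Lu, W. and Li, Z. (2017). Semiparametric single-index model for estimating optimal individualized treatment strategy. *Electron. J. Stat.* 11.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
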